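# Nonlinear Disentanglement with Arbitrary Generators from Sparse Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Images lose information. Objects hide one another, symmetric shapes look alike in several poses, and a binary mask takes only finitely many values. Identifiability proofs for disentanglement usually exclude these effects by assuming an invertible generator. We prove that, for bounded or periodic factors with sparse transitions, no assumption on the generator is needed. For every shape $\alpha<2$ and all but countably many rates, the law of the video determines an arbitrary measurable, possibly noisy generator up to a permutation, sign flips and shifts of the factors. This holds for any number of factors, even with one bit per frame, and it fails for $\alpha=2$. When the prior is unknown, we give conditions under which the number of factors and their transition laws are also determined. For unbounded factors we prove identifiability at every rate, for piecewise smooth generators with bounded Jacobian that satisfy a condition at a single point.

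## 1 Introduction

A disentangled model describes a scene by the factors that produced it. Such a description is meaningful only if the data single it out. Klindt et al. (2021) measured that positions and sizes of objects in natural videos change sparsely. They proved that sparse transitions identify an injective, almost everywhere differentiable generator up to a permutation and sign flips. Their proof begins by composing one generator with the inverse of another.

They also explain that their experiments lie outside this theorem. The factors are bounded, periodic or categorical, the learned model has surplus latents, natural transitions are dependent, and occlusion can destroy invertibility. The last problem is the most basic. Their dSprites and KITTI Masks frames are binary images, so the generator takes finitely many values. As a function of continuous factors it has no inverse, even locally, and its Jacobian is zero wherever it exists.

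We show that sparse transitions still identify such a generator, provided that whole clips are used in place of pairs of frames.

We make three contributions. Theorem 1, our main result, identifies every measurable generator of bounded or periodic factors. Theorem 2 removes the assumption that the prior is known. Theorem 3 removes injectivity from the unbounded model of Klindt et al.

## 2 Related Work – Nonlinear ICA and Scenery Reconstruction

Most identifiability results in nonlinear ICA assume an injective generator (Hyvärinen and Morioka, 2017; Khemakhem et al., 2020), including those that allow unknown additive noise (Hälvä et al., 2021). Klindt et al. (2026) allow measurable encoders, but attaining their optimum requires the latents to be a function of one frame.

Several papers weaken injectivity. Chen et al. (2024) assume that a finite window of frames determines the latent state. Kivva et al. (2022) treat weakly injective piecewise affine maps. Wu (2026) treats non-injective, discontinuous piecewise affine maps with invertible branches, under conditions on the map and its Gaussian mixture prior. An et al. (2022) describe what moment methods can identify about a non-invertible function of a known scalar diffusion. In linear ICA, pairwise independent columns can replace invertibility (Eriksson and Koivunen, 2004), and Theorems 2 and 3 use nonlinear versions of this condition. None of these results covers arbitrary generators.

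The closest mathematical work is on scenery reconstruction. A known random walk whose Fourier coefficients are all distinct determines the scenery that it observes on a cycle (Matzinger and Lember, 2006), and related criteria hold on finite abelian groups (Finucane et al., 2011) and tori (Gross, 2020). Symmetric steps never have distinct coefficients, and Gross treats them in dimension one. The temporal sparse prior has $2^d d!$ symmetries. We handle these in every dimension, for all measurable sceneries, and we also allow the walk to be unknown.

Our main proof combines a Hilbert space form of the linear equivalence of hidden Markov models (Blackwell and Koopmans, 1957), the idea of limit operators (Rabinovich et al., 2004), and the rigidity of lattice Cayley graphs (Ryabchenko, 2007), which we reprove. The new step is a descent that eliminates the symmetries. Theorem 2 adds the differencing argument of Darmois and Skitovich (Kagan et al., 1973). Theorem 3 adapts semiclassical tools, namely Egorov's theorem and the local Weyl law (Zworski, 2012).

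## 3 Theory

### 3.1 Generative Model

Let the factors lie in $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Section 4 shows that this includes bounded factors. A video $(x_t)_{t\ge0}$ is generated by

$$z_t=z_{t-1}+v_t \pmod 1,\qquad x_t\sim Q(\cdot\mid z_t).\tag{1}$$

The law of $z_0$ is arbitrary. The steps $v_t$ are i.i.d., independent of $z_0$, and have an even density on $\mathbb R^d$. Frames are independent given the latent path.

The *generator* $Q$ is any Markov kernel into a standard Borel space. A deterministic generator $x=g(z)$ is the case $Q(\cdot\mid z)=\delta_{g(z)}$. The temporal sparse prior is

$$p(v)\propto\prod_{i=1}^d\exp\big(-\lambda_i|v_i|^{\alpha_i}\big),\qquad 0<\alpha_i<2.\tag{2}$$

For $k\in\mathbb Z^d$ put $\psi(k)=\mathbb E\,e^{2\pi i k\cdot v}$. Let $W$ be the group of signed permutations that preserve the law of $v$. We call the step law **non-resonant** if $\psi$ never vanishes and $\psi(k)=\psi(l)$ holds only when $l\in Wk$.

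**Proposition 1.**

*(a) With a common shape $\alpha<2$ and a common rate $\lambda$, the law (2) is non-resonant in every dimension for all but countably many $\lambda$. For $\alpha=1$ this includes every algebraic $\lambda>0$.*

*(b) The first assertion still holds if the whole step is multiplied by an independent random amplitude with values in a compact subset of $(0,\infty)$.*

*(c) For any shapes, (2) is non-resonant for almost every vector of rates.*

Part (b) gives dependent transitions, in which the factors tend to jump together.

### 3.2 Identifiability Proof

**Theorem 1.** *Let a ground-truth generator $Q^*$ and a learned generator $Q$ be driven by the same non-resonant step law. If their videos have the same law, then there are $S\in W$ and $c\in\mathbb T^d$ such that*

$$Q(\cdot\mid z)=Q^*(\cdot\mid Sz+c)\quad\text{for almost every }z.$$

The proof is in Appendix A.2. For uniform $z_0$ the converse is immediate, so the theorem lists all generators that fit the data.

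The main idea is to build an operator that intertwines the two models. In the Fourier basis it splits into blocks of bounded size, one for each orbit of $W$. We move this operator to high frequencies, where the orbits break apart, and take a weak limit. The bound on the block size keeps the limit nonzero. After finitely many such moves, the operator matches single frequencies.

**Intuition.** The time scales of a video label the latent frequencies, but only up to mirror images, and these images interfere. Far from the mirrors they are far from one another, so multiplication by a fixed function barely couples them. This needs no smoothness. If the video never reaches frequencies far from some mirror, then the generator is constant in the direction normal to it, and that ambiguity is harmless.

### 3.3 Unknown Priors

Call a generator *separated* if it is not invariant under all translations along any direction with only one or two nonzero coordinates. This says that every factor matters somewhere, and that no two factors act only through one fixed linear combination.

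**Theorem 2.** *Consider two models with separated generators and non-resonant priors (2), whose dimensions, shapes and rates may differ. If their videos have the same law, then $d=d^*$. Moreover, as periodic functions on $\mathbb R^d$,*

$$Q(\cdot\mid z)=Q^*(\cdot\mid Mz+c)\quad\text{for almost every }z,$$

*where $M$ is a scaled permutation matrix that maps the learned step law to the true one.*

### 3.4 Towards Unbounded Factors

Klindt et al. take $z_t\in\mathbb R^d$ and $z_0\sim\mathcal N(0,I)$. The spectrum is then continuous, and a different proof is needed.

Call a function *piecewise smooth* if, up to a null set, its domain is a countable union of measurable pieces on each of which it agrees with a $C^\infty$ function. Its derivatives are defined piecewise. This is unambiguous, because smooth functions that agree on a set have the same derivatives at almost every point of that set. Jumps, folds and flat regions are allowed.

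**Theorem 3.** *Let $d\ge2$ and $z_0\sim\mathcal N(0,I)$, and let the steps on $\mathbb R^d$ follow (2) with any common $\alpha<2$ and $\lambda>0$. Let $g^*,g:\mathbb R^d\to\mathbb R^N$ be piecewise smooth with bounded Jacobians. Suppose that $g^*$ is smooth near one point at which the columns of its Jacobian are pairwise linearly independent. If the videos have the same law, then $g(z)=g^*(Sz+c)$ almost everywhere, for some signed permutation $S$ and $c\in\mathbb R^d$.*

The condition on the columns can hold with two pixels and any number of factors. It is not imposed on the learned generator.

## 4 Consequences for Disentanglement Benchmarks

**Bounded factors.** A walk reflected at the ends of $[0,1]$ is the image of a walk on the circle under $z\mapsto2\operatorname{dist}(z,\mathbb Z)$. This fold can be absorbed into the generator, and Theorem 1 applies on the covering circles.

**Surplus latents.** Under Proposition 1(a) or (b), pad the smaller model with unused coordinates. A learned generator with $d>d^*$ must then ignore $d-d^*$ of its coordinates.

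**Categories.** Suppose that a label from a finite set stays fixed throughout each video. For each label the stationary video is ergodic. By uniqueness of the ergodic decomposition, every true category matches a learned one in the sense of Theorem 1, with its own $S$ and $c$.

**Representations.** A lossy frame need not determine $z_t$, so the natural target is the posterior. For uniform $z_0$, the map $z\mapsto Sz+c$ carries the learned joint law of latents and frames to the true one. Thus the learned posterior, given any clip, is the true posterior up to this map.

**Gaussian transitions fail.** For $\alpha=2$ and any common rate, the generators $F(3z_1+4z_2)$ and $F(5z_1)$ produce the same stationary video. If $F$ is nonconstant, only the first uses both factors.

**No fixed clip length suffices.** The law of $n$ binary frames has $2^n-1$ parameters and depends continuously on $g\in L^1$. Indicators of unions of intervals in $z_1$ give continuous families of pairwise inequivalent generators with $2^n$ parameters. By invariance of domain, two members have the same $n$-frame law.

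## 5 Conclusion

On compact factor spaces, sparse transitions identify the generator without injectivity, smoothness or a noise model. For lossy images such as masks, pairs of frames are in general insufficient, which suggests training on longer clips with posteriors that depend on the whole clip.

Our results concern exact equality of laws. They give no sample complexity and no guarantee for a particular training objective. We do not know whether Theorem 1 holds at the exceptional rates, or whether Theorem 3 extends to all measurable generators.

# Appendix

## A Formal Methods

### A.1 Proof of Proposition 1

Let $\varphi$ be the characteristic function of the density proportional to $e^{-\lambda|v|^\alpha}$. It is a multiple of a symmetric $\alpha$-stable density. It is therefore positive, smooth, and real analytic away from zero. As $\xi\to\infty$ (Bergström, 1952),

$$\varphi(\xi)\sim C\sum_{n\ge1}\frac{(-1)^{n+1}\lambda^n\,\Gamma(n\alpha+1)\sin(n\pi\alpha/2)}{n!}\,\xi^{-n\alpha-1}.$$

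Rotating the contour and applying Watson's lemma gives this expansion in a complex sector, so it may be differentiated termwise. Hence

$$-\log\varphi(\xi)=\text{const}+\beta\log\xi+b\,\xi^{-\kappa}+o(\xi^{-\kappa}),\qquad\beta=1+\alpha,\quad b\ne0.\tag{3}$$

Here $\kappa=\alpha$ if $\alpha\ne1$, and $\kappa=2$ if $\alpha=1$. In particular $\kappa\neq1$. For fixed $\alpha$, the coefficient $b$ determines $\lambda$.

For (a) and (b), write $v=\varepsilon r u$. Here $\varepsilon=\lambda^{-1/\alpha}$, $r$ is the amplitude, and $u$ has i.i.d. coordinates of rate one. Each $\psi(k)$ is positive and analytic in $\varepsilon>0$.

Suppose that $\psi(k)=\psi(l)$ for uncountably many $\varepsilon$. Then $r\,k\cdot u$ and $r\,l\cdot u$ have the same law. Cancelling the moments of $r$ shows that $k\cdot u$ and $l\cdot u$ have the same cumulants. So $\sum k_i^{2n}=\sum l_i^{2n}$ whenever the $2n$-th cumulant of $u_1$ is nonzero. This happens for infinitely many $n$, because a characteristic function of the form $\exp(\text{polynomial})$ is Gaussian (Marcinkiewicz, 1939). Thus $l$ is a signed permutation of $k$. There are only countably many pairs $(k,l)$, which proves the claim.

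For $\alpha=1$ we have $\psi(k)^{-1}=\prod_i(1+k_i^2\tau)$ with $\tau=4\pi^2/\lambda^2$. If $\lambda$ is algebraic then $\tau$ is transcendental, so this value determines the polynomial and hence the unordered $k_i^2$.

For (c), suppose $|k_i|\ne|l_i|$. Then $\psi(k)-\psi(l)$ is analytic in the scales. It is not identically zero, as we see by sending the other scales to zero and comparing variances. Its zero set is therefore null. $\square$

### A.2 Proof of Theorem 1

Here and in A.3, unprimed symbols refer to the ground truth and primed symbols to the learned model. A *pair* $(f,f')$ consists of the functions $f(z)=Q^*(B\mid z)$ and $f'(z)=Q(B\mid z)$ for one Borel set $B$. We also regard them as multiplication operators.

Let $\Lambda\subset\mathbb Z^d$ be the group generated by the Fourier supports of all the $f$, and define $\Lambda'\subset\mathbb Z^{d'}$ likewise. Write $e_k(z)=e^{2\pi ik\cdot z}$.

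**Proposition 2.** *Suppose that two models with non-resonant, possibly different step laws have the same video law. Then there are a group isomorphism $A:\Lambda\to\Lambda'$ and $c\in\mathbb T^d$ such that:*

*(i) $\widehat{f'}(As)=e_s(c)\hat f(s)$ for every pair and every $s\in\Lambda$;*

*(ii) for every finite $F\subset\Lambda$ there are $k,k'$ with $\psi(k+a)=\psi'(k'+Aa)$ for all $a\in F$.*

*Proof.* Call a bounded operator $U:L^2(\mathbb T^d)\to L^2(\mathbb T^{d'})$ an *intertwiner* if $Uf=f'U$ for every pair. Write $U(k',k)$ for its matrix in the Fourier bases.

**Step 1: a nonzero intertwiner exists.** The transition operator $T$ is self-adjoint, with $Te_k=\psi(k)e_k$. The state $z_1$ has a density and $|\psi(k)|<1$ for $k\ne0$, so $z_t$ tends to the uniform law in total variation. The two stationary videos therefore have the same law. This means that

$$\langle1,f_0T^{n_1}f_1\cdots T^{n_m}f_m1\rangle=\langle1,f'_0T'^{n_1}f'_1\cdots T'^{n_m}f'_m1\rangle\tag{4}$$

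for all pairs and all $n_j\ge1$.

Choose polynomials $q_n$ with $q_n(0)=0$ that are uniformly bounded on $[-1,1]$ and tend to $1$ there, except at zero. Since $T$ and $T'$ are injective, $q_n(T)$ and $q_n(T')$ tend strongly to the identity. So (4) also holds when some $n_j$ are zero.

Let $X$ be a polynomial in $T$ and the operators $f$, and let $X'$ be its primed version. Applying (4) to $X^*X$ gives $\|X1\|=\|X'1\|$. Thus $X1\mapsto X'1$ extends to an isometry on a closed subspace that reduces $T$ and every $f$. Extend it by zero on the orthogonal complement. The result is an intertwiner with $U1=1$ and $UT=T'U$. Its matrix is supported on

$$R_0=\{(k,k'):\psi(k)=\psi'(k')\}.$$

**Step 2: descent to bounded orbits.** A *matching* is a triple $(R,\Gamma,\Gamma')$. Here $\Gamma$ and $\Gamma'$ are finite groups of affine bijections of $\mathbb Z^d$ and $\mathbb Z^{d'}$, and $R\subset\mathbb Z^d\times\mathbb Z^{d'}$ satisfies two conditions.

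- **(M1)** $R$ is invariant under $\Gamma\times\Gamma'$. For $(k,k'),(l,l')\in R$, we have $l\in\Gamma k$ if and only if $l'\in\Gamma'k'$.
- **(M2)** Every finite subset of $R$ has a translate contained in $R_0$.

By non-resonance, $(R_0,W,W')$ is a matching. Among all matchings that support the matrix of a nonzero intertwiner $U$, choose one with $|\Gamma|+|\Gamma'|$ minimal.

By (M1), $U$ is an orthogonal direct sum of blocks, each mapping one $\Gamma$-orbit to one $\Gamma'$-orbit. Since $f$ and $f'$ are real, $U^*U$ commutes with every $f$. Hence the strong limit of $U(U^*U+\varepsilon)^{-1/2}$ as $\varepsilon\downarrow0$ is an intertwiner. It is a partial isometry whose nonzero blocks are in the same positions. Replace $U$ by it. Every nonzero block now has norm one, and so has an entry of modulus at least

$$\delta=(|\Gamma||\Gamma'|)^{-1/2}.$$

*We claim that the orbits occurring in nonzero blocks have bounded diameter.*

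Suppose not. Choose nonzero blocks for which the sum of the two diameters tends to infinity. In each, choose an entry with $|U(k'_n,k_n)|\ge\delta$. The contractions

$$U_n=e_{-k'_n}\,U\,e_{k_n}$$

are intertwiners, because multiplication operators commute. Pass to a subsequence along which:

- $U_n$ converges in the weak operator topology to some $U_\infty$;
- the indicator of $R-(k_n,k'_n)$ converges pointwise to that of a set $R_\infty$;
- for each $\gamma\in\Gamma$, the vector $\gamma k_n-k_n$ is constant or tends to infinity, and likewise for $\Gamma'$.

Then $U_\infty$ is an intertwiner supported on $R_\infty$. It is nonzero, since $|U_\infty(0,0)|\ge\delta$.

If $\gamma k_n-k_n$ is constant, the map $a\mapsto\gamma(k_n+a)-k_n$ does not depend on $n$. These maps form a group $\Gamma_\infty$, and we define $\Gamma'_\infty$ in the same way. For fixed $a,b$ and all large $n$,

$$k_n+b\in\Gamma(k_n+a)\iff b\in\Gamma_\infty a.$$

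So $(R_\infty,\Gamma_\infty,\Gamma'_\infty)$ satisfies (M1). It satisfies (M2) because each finite subset of $R_\infty$ has a translate in $R$. Since the diameters diverge, at least one group element has been lost. This contradicts minimality and proves the claim.

**Step 3: the remaining symmetries fix $\Lambda$.** Let $S$ be the linear part of some $\gamma\in\Gamma$, and let $\theta\in\mathbb Z^d$ be a nonzero row of $S-I$. By Step 2, all functions in $V=(\ker U)^\perp$ have Fourier support in one slab $|\theta\cdot k|\le C$.

The space $V$ is invariant under every $f$. Because the blocks are finite, $V$ contains a nonzero trigonometric polynomial $u$, and $u\neq0$ almost everywhere. For almost every $z$, the functions

$$t\mapsto(f^nu)(z+t\theta),\qquad n=0,1,2,\dots,$$

thus agree almost everywhere with trigonometric polynomials of degree at most $C$. They are linearly dependent, so $f(z+t\theta)$ takes essentially finitely many values. It is also a ratio of two trigonometric polynomials, so it is essentially constant.

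It follows that $\hat f$ is supported on $\theta\cdot k=0$. Hence $S$ fixes $\Lambda$ pointwise.

Consequently *a coset of $\Lambda$ meets each $\Gamma$-orbit at most once*. Indeed, $\gamma k=k+s$ with $s\in\Lambda$ gives $\gamma^nk=k+ns$, and $\gamma$ has finite order. Applying the same argument to $U^*$ gives the corresponding statement for $\Lambda'$ and $\Gamma'$.

**Step 4: a bijection of frequencies.** Choose $(k,k')$ with $U(k',k)\ne0$. The subspaces $\ell^2(k+\Lambda)$ and $\ell^2(k'+\Lambda')$ reduce every $f$ and every $f'$, respectively. Compress $U$ to them and shift both cosets to the origin. This gives an intertwiner $J:\ell^2(\Lambda)\to\ell^2(\Lambda')$, which we scale so that $J(0,0)=1$.

By Step 3 and (M1), $J$ has at most one nonzero entry in each row and column. So $J^*J$ is diagonal. It commutes with every $f$, so its entries at $a$ and $a+s$ agree whenever $\hat f(s)\ne0$. These $s$ generate $\Lambda$, which gives $J^*J=I$. Similarly $JJ^*=I$.

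Thus $Je_a=\chi(a)e_{A(a)}$ for a bijection $A:\Lambda\to\Lambda'$, with $A(0)=0$, $\chi(0)=1$ and $|\chi|=1$. The intertwining relation reads

$$\chi(a+s)\,\hat f(s)=\chi(a)\,\widehat{f'}\big(A(a+s)-A(a)\big).\tag{5}$$

The graph of $A$ has a translate in $R$, so (M2) gives (ii).

**Step 5: the bijection is additive.** The group $\Lambda$ is finitely generated. So we can choose finitely many pairs and $\varepsilon>0$ such that

$$F=\{s\neq0:\ |\hat f(s)|\ge\varepsilon\text{ for some chosen }f\}$$

generates $\Lambda$. Define $F'$ from the same pairs and the same $\varepsilon$. Both sets are finite and symmetric. By (5),

$$b-a\in F\iff A(b)-A(a)\in F'.\tag{6}$$

In particular $A$ is Lipschitz.

Take $s\in F$ of maximal Euclidean length. The only path from $a$ to $a+2s$ with two steps in $F$ passes through $a+s$. By (6), its image is the only path with two steps in $F'$ between its endpoints. Those two steps are equal, since otherwise we could exchange them. Hence $A(a+ns)=A(a)+ns'(a)$ for all $n$. Because $A$ is Lipschitz, $s'=s'(a)$ does not depend on $a$.

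Delete $\pm s$ from $F$ and $\pm s'$ from $F'$. Property (6) persists, so we can repeat the argument until $F$ is exhausted. Thus $A$ has constant increments along a generating set, and it is additive.

By (5), $\chi(a+s)/\chi(a)$ does not depend on $a$ when $s\in F$. So $\chi$ is a character of $\Lambda$, and it extends to a character $s\mapsto e_s(c)$ of $\mathbb Z^d$. Taking $a=0$ in (5) gives (i). $\square$

*Proof of Theorem 1.* Identify $\Lambda$ with $\mathbb Z^r$ and apply (ii) to the box $F=\{0,\dots,|W|\}^r$. Since $\psi=\psi'$, every $a\in F$ satisfies

$$k'+Aa=S(k+a)$$

for some $S\in W$. For fixed $S$ the solutions form an affine subspace or the empty set. A proper affine subspace contains at most a fraction $1/(|W|+1)$ of the box. So one $S$ works for all $a$, and $A=S|_\Lambda$.

By (i), $f'(z)=f(S^\top z+c)$ almost everywhere for every pair. Letting $B$ range over a countable generating algebra finishes the proof. $\square$

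### A.3 Proof of Theorem 2

Apply Proposition 2, and consider the linear forms $y_i(a)=a_i$ and $y'_j(a)=(Aa)_j$ on $\Lambda$. Separation says that the forms in each family are nonzero and pairwise non-proportional. With $\ell_i(t)=-\log\mathbb E\,e^{2\pi itv_i}$, statement (ii) becomes

$$\sum_i\ell_i\big(k_i+y_i(a)\big)=\sum_j\ell'_j\big(k'_j+y'_j(a)\big),\qquad a\in F.\tag{7}$$

For fixed $F$, we may take all coordinates of $k$ and $k'$ arbitrarily large in modulus. To see this, pick $a_0\in\Lambda$ on which no form vanishes, and apply (ii) to $F+\{0,n,\dots,(d+d')n\}a_0$. Each coordinate has modulus below $n/2$ for at most one of these shifts, so some shift works for all coordinates.

Fix $i$ and $m\ge d+d'$. Choose $m$ vectors in $\Lambda$ on which $y_i$ is nonzero, such that every form not proportional to $y_i$ vanishes on one of them. Take the mixed finite difference of (7) along these vectors. Only $\ell_i$ and at most one $\ell'_j$, with $y'_j=\mu_iy_i$, survive. Such a $j$ must exist, since by (3) the derivative $\ell_i^{(m)}$ has no zeros far from the origin.

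Put $\tilde\ell(t)=\ell'_j(\mu_it)$, $u=k_i$ and $\tilde u=k'_j/\mu_i$. The mean value theorem gives

$$\ell_i^{(m)}(u+t_m)=\tilde\ell^{(m)}(\tilde u+t_m),\tag{8}$$

with $t_m$ bounded as $|u|,|\tilde u|\to\infty$. Enlarging $F$ gives (8) for both $m$ and $m+1$, with the same $u$ and $\tilde u$. By (3), with $b$ rescaled,

$$\ell_i^{(m)}(t)=(-1)^{m-1}(m-1)!\,t^{-m}\big(\beta-b\,m\gamma_m|t|^{-\kappa}+o(|t|^{-\kappa})\big),$$

where $\gamma_m=\kappa(\kappa+1)\cdots(\kappa+m-1)/m!$. The same formula holds for $\tilde\ell$ with its own constants.

To leading order, (8) says that $(\tilde u/u)^m$ and $(\tilde u/u)^{m+1}$ both tend to $\tilde\beta/\beta$. So $\tilde u/u\to1$ and $\tilde\beta=\beta$, and the shapes agree. The next order gives

$$|u|^\kappa\,\frac{\tilde u-u}{u}\longrightarrow\gamma_m\frac{b-\tilde b}{\beta},$$

and the same limit with $\gamma_{m+1}$. Since $\kappa\ne1$, we have $\gamma_{m+1}\ne\gamma_m$, so $b=\tilde b$. Therefore $v_i$ and $\mu_iv'_j$ have the same law.

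By symmetry between the models, $i\mapsto j(i)$ is a bijection. Statement (i) gives $f'(z)=f(Mz+c)$ with $(Mz)_i=\mu_iz_{j(i)}$. $\square$

### A.4 Proof of Theorem 3

We construct, from operations that the video law respects, translations along the latent axes.

Write $\varphi=\text{const}\cdot\omega^{-\beta}$ with $\omega(\xi)/\xi\to1$. By A.1, $\omega$ is smooth, even and positive, and $|\omega^{(j)}(\xi)|\le C_j(1+|\xi|)^{1-j}$. Also

$$\omega(\xi)=\xi+b_0\xi^{1-\kappa}+o(\xi^{1-\kappa}),\qquad\omega'(\xi)=1+O(\xi^{-\kappa}),\qquad b_0\ne0.\tag{9}$$

Let $\Omega$ be the disjoint union of two copies of $\mathbb R^d$. Let $G$ equal $g^*$ on the first copy and $g$ on the second. On $\Omega$, let $T$ be convolution with the step density, and put

$$D=-i\nabla,\qquad P=\prod_i\omega(D_i),\qquad\mathcal H=L^2\Big(\Omega,\prod_i(1+z_i^2)\,dz\Big)\subset L^1.$$

Let $\mathcal N\subset\mathcal H$ be the closed subspace of functions that have integral zero after any product of copies of $T$ and bounded functions of $G$ is applied to them. Equality of the video laws says that $\mathcal N$ contains the Gaussian density on the first copy minus that on the second.

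Call a bounded operator on $\mathcal H$ *admissible* if it preserves $\mathcal N$. Call a set *observable* if multiplication by its indicator is admissible. We use four facts.

**(a)** Admissible operators form an algebra that is closed under weak integrals. It is also closed under strong $L^2$ limits that are uniformly bounded on $\mathcal H$, because $\mathcal N$ is weakly closed.

**(b)** By (a) and polynomial approximation, the observable sets form a $\sigma$-algebra, and a bounded real function is admissible exactly when it is measurable for this $\sigma$-algebra. We call measurable functions for it *observables*. An observable set has the same Gaussian mass in both copies.

**(c)** For $m\in C_c^\infty(\mathbb R)$, the operator $m(P/\theta)$ is admissible and bounded uniformly in $\theta\geq1$. Indeed, the norm of a Fourier multiplier on $\mathcal H$ is controlled by its derivatives of order at most one in each variable. Moreover $m(P/\theta)$ is a smooth function of $T$, and polynomials approximate this function in $C^d[0,1]$.

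**(d)** Let $h$ be an observable. An admissible sum of weighted translations remains admissible if we keep only the transfers $z\to z'$ for which $h(z')-h(z)$ equals a given constant. To see this, take Cesàro means of its conjugates by $e^{i\theta h}$, each multiplied by the appropriate phase.

**Lemma 1.** *Let $f$ be real and piecewise smooth. Let $F_\theta$ be uniformly bounded and converge locally uniformly to a continuous $F$. Then, as $\theta\to\infty$,*

$$e^{-i\theta f}F_\theta(D/\theta)e^{i\theta f}\to F(\nabla f)\quad\text{strongly on }L^2.$$

*In particular, if $f$ is also an observable, then so is $\Pi(f)=\prod_i|\partial_if|$.*

*Proof.* First let $F_\theta(\eta)=e^{ia\cdot\eta}$, and let $\rho$ be supported on one piece. The operator sends $\rho$ to

$$e^{i\theta(f(z+a/\theta)-f(z))}\rho(z+a/\theta).$$

This tends to $e^{ia\cdot\nabla f}\rho$, by continuity of translation in $L^2$ and dominated convergence. Fourier inversion gives the claim for Schwartz functions, and uniform approximation gives it for $C_0$. Cutoffs equal to one on large balls give the general case. For the last assertion, apply this to $m(P/\theta^d)$. $\square$

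A *rail* $(E,f,y)$ consists of an observable set and two real piecewise smooth observables such that, almost everywhere on $E$:

- exactly one partial derivative $\partial_pf$ vanishes, where $p=p(z)$;
- $w=\prod_{j\ne p}|\partial_jf|$ lies in a fixed compact subset of $(0,\infty)$;
- $w\,|\partial_py|=1$.

Put $\Phi_az=z+a\,\mathbf e_p/\partial_py(z)$. On a line parallel to $\mathbf e_p$, a *class* is a level set of $(f,\nabla f)$ in $E\cap\{p(z)=p\}$ that has positive length. Let $C(z)$ be the class of $z$, or the empty set if there is none. Say that $z$ *admits* $a$ if

$$\Phi_az\in C(z)\quad\text{and}\quad y(\Phi_az)=y(z)+a.$$

**Lemma 2.** *Fix a rail and $r>0$. Let $E^\circ$ consist of those $z\in E$ with $|y(z)|<r$ that admit almost every $a$ with $|y(z)+a|<2r$. Then $E^\circ$ and $w1_{E^\circ}$ are observable.*

*If $w$ is constant, the following operator is admissible: move the mass at $z$ to $\Phi_az$ when $z$ admits $a$, and delete it otherwise.*

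*Proof.* **Restriction to lines.** Let $m\in C_c^\infty(0,\infty)$, and let $k_w$ be the Schwartz convolution kernel of $m(w\omega(D))$ on $\mathbb R$. Take $\rho$ supported in $E\cap\{p(z)=p\}$, and write $\tau$ for translation.

Apply Lemma 1 to functions of $\prod_{j\ne p}(\omega(D_j)/\theta)$. It first lets us insert a cutoff equal to one on the range of $w$. With Fourier inversion in $D_p$ and dominated convergence, it then gives

$$m(P/\theta^{d-1})e^{i\theta f}\rho=\int\tau_{u\mathbf e_p}\big(k_w(u)\,e^{i\theta f}\rho\big)\,du+o(1)\quad\text{in }L^2.$$

Multiply by $1_Ee^{-i\theta f}$ and take Cesàro means in $\theta$. Only transfers between points of $E$ with equal $f$ remain. For each $u$, the gradients of $f$ at such pairs agree almost everywhere, and level sets of zero length contribute nothing. Hence

$$K(m)=\bigoplus_C1_C\,m(w\omega(D))\,1_C$$

is admissible, where the sum runs over all lines and classes.

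**Transport.** Take $m_a(t)=\chi(t/\theta)e^{-iat}$, where $\chi\in C_c^\infty(0,\infty)$ equals one near $1$. For fixed $a$, the operators $K(m_a)$ are uniformly bounded on $\mathcal H$. We may therefore compute their limits on one piece of one class.

On such a piece, with coordinate $u$, we have $\partial_uy=s/w$ for a sign $s$. All derivatives of $y-su/w$ then vanish almost everywhere on the piece. Fix $0<\varepsilon<\min(1,\kappa)$ and repeat the proof of Lemma 1 with translations of size $\theta^{-\varepsilon}$. It shows that, up to $o(1)$ in $L^2$, the frequencies of $e^{i\theta y}\rho$ lie within $\theta^\varepsilon$ of $s\theta/w$.

On that band, (9) gives $w\omega(\xi)=\zeta+sw\xi+o(1)$, where $\zeta=w\omega(\theta/w)-\theta$. Thus

$$m_a(w\omega(D))\,e^{i\theta y}\rho=e^{-ia\zeta}\,\tau_{swa}(e^{i\theta y}\rho)+o(1).\tag{10}$$

If $w$ is constant, the Cesàro means of $e^{ia(\zeta+\theta)}e^{-i\theta y}K(m_a)e^{i\theta y}$ converge to the operator in the second assertion.

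For general $w$ and an observable set $B$, two applications of (10) give

$$e^{-i\theta y}K(m_{-a})\,1_B\,K(m_a)e^{i\theta y}\longrightarrow1\{z:\Phi_az\in B\cap C(z)\}.$$

So $y\circ\Phi_a$ is observable on the observable set $\{\Phi_az\in C(z)\}$. Hence the set of points that admit $a$ is observable. Integrating over $a$ shows that $E^\circ$ is observable.

**Scale.** On each class, $E^\circ$ consists, up to a null set, of the middle halves of intervals on which $y$ runs affinely through $(-2r,2r)$. Two such intervals are equal or disjoint. Let $u_j(y)$ parametrize the $j$-th one.

Fix a nonzero $m\ge0$ in $C_c^\infty(0,\infty)$, and let $k$ be the kernel of $m(w\omega(D)/\theta)$. Integrate the conjugates of $1_{E^\circ}K(m(\cdot/\theta))1_{E^\circ}$ by $e^{i\eta y}$ against a widening Gaussian in $\eta$. This multiplies the kernel by an approximate identity in $y(z')-y(z)$. For fixed $\theta$, Schur's test bounds these operators uniformly on $\mathcal H$. Their limit is admissible, and it sends $\rho$ to the function

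$$u_j(y)\longmapsto\sum_lw\,k\big(u_j(y)-u_l(y)\big)\,\rho\big(u_l(y)\big).$$

For $l\ne j$ the two points are at least $2rw$ apart. Since $k(u)=O(\theta(\theta|u|)^{-n})$ for every $n$, these terms are smaller in norm than any power of $1/\theta$. By (9) and integration by parts, the diagonal term is

$$wk(0)=\frac\theta\pi\left[\int_0^\infty m(t)\,dt+b_0(\kappa-1)\frac{w^\kappa}{\theta^\kappa}\int_0^\infty t^{-\kappa}m(t)\,dt+o(\theta^{-\kappa})\right],$$

uniformly in $w$. Subtract the leading multiple of $1_{E^\circ}$, multiply by $\theta^{\kappa-1}$, and let $\theta\to\infty$. Since $b_0(\kappa-1)\neq0$, this shows that $w^\kappa1_{E^\circ}$ is observable. $\square$

**Lemma 3.** *There are a point $z^*$ in the first copy, an observable set $E$ containing a neighborhood of $z^*$, a piecewise smooth vector-valued observable $L$, and a matrix $A$ with pairwise independent columns, with the following properties. Near $z^*$ we have $L(z)=A(z-z^*)$. Almost everywhere on $E$, the Jacobian of $L$ is $AS(z)^\top$ for a unique signed permutation $S(z)$.*

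*Proof.* Let $O$ be a nonempty open set on which $g^*$ is smooth with pairwise independent columns. Consider all points of $O$, and all finite tuples of piecewise smooth observables that are smooth near the point. Choose $z^*$ and a tuple with maximal Jacobian rank. Discard components to obtain a tuple $h$ of that rank which is a submersion at $z^*$.

By maximality, every piecewise smooth observable that is smooth near $z^*$ is a smooth function of $h$ near $z^*$. We start with $E=\Omega$. Each time we use this fact, we shrink $E$ to the observable set on which $h$ is near $h(z^*)$ and the same relation holds.

Choose a linear combination $f_0$ of the components of $G$ with no vanishing partial derivative at $z^*$. Shrink $E$ so that $\Pi(f_0)$ is bounded away from zero. Because the Jacobian of $G$ is bounded, every $|\partial_jf_0|$ then lies in a compact subset of $(0,\infty)$ on $E$.

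Put $q_j=\partial_jh/\partial_jf_0$. The observables

$$\Pi(a\cdot h-tf_0)/\Pi(f_0)=\prod_j|a\cdot q_j-t|,$$

for rational $a$ and $t$, determine the unordered list of the $q_j$. At $z^*$ these vectors are pairwise independent, since $g^*$ is locally a function of $h$.

Enclose them in disjoint small balls, and shrink $E$ so that each ball contains exactly one member of the list. Let $q_{p_i(z)}$ be the member in ball $i$. It is a piecewise smooth observable, so we may write it as $X_i(h)$ for a smooth vector field $X_i$. Thus

$$\partial_{p_i}h=(\partial_{p_i}f_0)\,X_i(h)\quad\text{on }E.$$

Straighten $X_i$ near $h(z^*)$. This gives a function $F_i$ with $X_iF_i=0$ and $X_jF_i\ne0$ for $j\ne i$. Regarding $\Pi(f_0)$ as a function of $h$, it also gives $Y_i$ with

$$X_iY_i=\Big(\Pi(f_0)\prod_{j\ne i}|X_jF_i|\Big)^{-1},\qquad Y_i(h(z^*))=0.$$

After shrinking $E$, the triple $(E,F_i(h),Y_i(h))$ is a rail. Near $z^*$, the function $F_i(h)$ does not depend on $z_i$, and so $Y_i(h)$ is affine in $z_i$. Hence $E^\circ$ contains a neighborhood of $z^*$ when $r$ is small.

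By Lemma 2, $|\partial_{p_i}f_0|=1/(w\,X_iY_i(h))$ is observable on $E^\circ$. So it too is a function of $h$. Shrinking $E$ again, we obtain smooth vector fields $Z_i$ with $\partial_{p_i}h=\pm Z_i(h)$ on $E$ and $\partial_ih=Z_i(h)$ near $z^*$.

Since $h$ is a submersion, the $Z_i$ commute and span. Straighten a maximal independent subfamily simultaneously. The other fields commute with the coordinate fields, so they are constant as well. Let $L$ be $h$ expressed in this chart, centered at $h(z^*)$. The matrix $S(z)$ is unique because the columns of $A$ are pairwise independent. $\square$

*Proof of Theorem 3.* Fix $i$. Choose a linear form in $L$ that annihilates column $i$ of $A$ and no other column. Together with a suitably scaled second form, it defines a rail with constant $w$.

By Lemma 2 and (d), we obtain an admissible operator $R^i_t$. It moves mass from $z$ to $z'=z+tS(z)\mathbf e_i$ when

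$$z'\in C(z)\quad\text{and}\quad L(z')=L(z)+tA\mathbf e_i,$$

and deletes it otherwise. The Jacobians of $L$ agree at almost all such pairs, so $S(z')=S(z)$. Hence $R^i_t$ is a partial isometry of $L^2$ with adjoint $R^i_{-t}$.

Put $R_a=R^d_{a_d}\cdots R^1_{a_1}$. It moves surviving mass from $z$ to $z+S(z)a$, and $R_a^*R_a$ is the indicator of survival. So the set $E_1$ of points that survive for almost every $|a|<\varepsilon$ is observable. For small $\varepsilon$ it contains a neighborhood of $z^*$.

For every $a\in\mathbb R^d$ define

$$\Theta_a=\sum_S\tau_{Sa}\,1_{E_1\cap\{S(z)=S\}}.$$

For almost every small $a$ we have $\Theta_a=R_a1_{E_1}$, so $\Theta_a$ and its $L^2$ adjoint $\Theta_a^*$ are admissible.

The multiplier of $m(P)$ has compact support. Therefore $m(P)\Theta_a$ and $\Theta_a^*m(P)$ are real analytic in $a$, in operator norm on $\mathcal H$. They are admissible for a set of $a$ of positive measure. Pairing with vectors in $\mathcal N$ and functionals that annihilate $\mathcal N$ shows that they are admissible for every $a$. Letting $m(P/\theta)\to I$, we find that $\Theta_a$ and $\Theta_a^*$ are admissible for every $a$.

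Let $H$ be a bounded function. The operator $\Theta_a^*H(G)\Theta_a$ is multiplication by

$$1_{E_1}(z)\,H\big(G(z+S(z)a)\big),\tag{11}$$

plus translations between points with different $S$. At such pairs the Jacobians of $L$ differ, so the values of $L$ agree only on a null set. Fact (d) removes these terms. Thus (11) is observable for every $a$.

Choose countable determining families of functions $H$ and of test functions $\eta\in C_c(\mathbb R^d)$. Let $\Xi(z,S)$ be the sequence of integrals

$$\int\eta(a)\,H\big(G(z+Sa)\big)\,da.$$

It is continuous in $z$, so its set of values $\Sigma$ on the first copy is $\sigma$-compact. The set $\{z\in E_1:\Xi(z,S(z))\in\Sigma\}$ is therefore observable. It has positive Gaussian mass in the first copy, and hence also in the second.

So there are $z,z'$ and signed permutations $S,S'$ with $g(z'+S'a)=g^*(z+Sa)$ for almost every $a$. This is the assertion. $\square$
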